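# FEASIBILITY AND CONVERGENCE OF THE LANCZOS BIORTHOGONALIZATION METHOD WITH EQUAL RANDOM STARTING VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The biconjugate gradient method is normally run with both starting vectors equal to the initial residual. We analyze this choice for real nonsingular matrices, in exact arithmetic. We first determine all matrices for which a moment determinant vanishes for every real starting vector. These exceptional matrices are normal and have no real eigenvalue. For every other diagonalizable matrix, and a random initial residual with bounded conditional densities, we show that with high probability one of any two consecutive residuals is within an a priori factor of the GMRES residual. The factor is quasi-polynomial in a parameter that collects the dimension, the conditioning of the eigenvectors, the spread of the eigenvalue moduli, the proximity of the nonreal eigenvalues to the real axis, and the probabilistic data. For normal matrices it is polynomial. Examples show that two consecutive steps are needed.

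**1. Introduction.** In [12], Saad studied the Lanczos method for an unsymmetric system $Ax=b$ as an oblique projection method. With both starting vectors proportional to the initial residual $r_0$, he showed that its feasibility is decided by two sequences of moment determinants [12, Props. 3 and 4]. He also proved the residual estimate [12, Prop. 7]

$$\varepsilon'_m\le \|r_m\|\le (1+c_m/\tau_m)\,\varepsilon'_m . \tag{1.1}$$

Here $\varepsilon'_m$ is the least residual norm available from the Krylov subspace $K_m$, now known as the GMRES residual norm. The number $c_m$ is the norm of the oblique projector, and $\tau_m$ is its least singular value on $AK_m$. Two questions remain. For which matrices are the determinants nonzero for typical $r_0$? Can the factor in (1.1) be replaced by one that is known before the iteration starts?

The first question was taken up by Joubert [10]. He showed that breakdown does not occur for generic complex starting vectors, but that for some real matrices it occurs for every real $r_0$ when the two starting vectors are equal. We give the complete list of the real matrices and the steps at which a determinant vanishes identically.

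On the second question, the term 1 in estimates of type (1.1) can be removed [16], and the residuals can be described by angles between subspaces [5]. Bank and Chan [1] proved a best approximation result whose constant involves an inf-sup condition. The bounds of Freund and Nachtigal [6], Cullum and Greenbaum [4], and Tong and Ye [15] involve the Lanczos basis or the tridiagonal matrix. All these constants depend on what the process generates, and they can be arbitrarily large. An a priori comparison is known for the full orthogonalization method: by a theorem of Chen and Meurant [3], its best residual up to step $m$ is at most $\sqrt{m+1}\,\varepsilon'_m$. Higgins, Reed and Szyld [8] obtained the analogue for Widlund's method. Both results rely on an orthogonal basis. Sonneveld [13] gave a statistical analysis of IDR($s$), with random left vectors independent of $r_0$. We know of no a priori comparison with GMRES for the usual biconjugate gradient method on general diagonalizable matrices.

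Our main purpose is to prove one. For a real diagonalizable matrix outside the list just mentioned, and a random $r_0$ satisfying hypothesis (R) of § 4, we show that with high probability

$$\min(\|r_m\|,\|r_{m+1}\|)\le \Gamma\,\varepsilon'_m\qquad\text{for all } m .$$

The factor $\Gamma$ is given in (4.3). It is quasi-polynomial in the parameters of the problem, and polynomial when $A$ is normal. The matrix is fixed and the algorithm is unchanged. It is enough to add Gaussian noise to an arbitrary initial guess, in the spirit of smoothed analysis [14].

Section 2 fixes the notation. Feasibility is treated in § 3 and convergence in § 4. The last section gives examples that limit possible improvements.

**2. The Lanczos method. Basic theory and notation.** Let $A$ be a real nonsingular $n\times n$ matrix whose minimal polynomial $\mu$ has degree $d$. Write $v=r_0=b-Ax_0$ and $K_m=\operatorname{span}[v,Av,\dots,A^{m-1}v]$. The Lanczos iterate $x_m\in x_0+K_m$ is defined by requiring $r_m=b-Ax_m$ to be orthogonal to $v,A^Tv,\dots,(A^T)^{m-1}v$. Norms are Euclidean, and

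$$\varepsilon'_m=\min\{\|q(A)v\| : \deg q\le m,\ q(0)=1\}.$$

Define the functional $L(f)=v^Tf(A)v$ and the moment matrices

$$M_k^{(s)}=\big[L(z^{i+j+s})\big]_{i,j=0}^{k-1},\qquad s=0,1 .$$

These are the matrices $M_k$ and $M'_k$ of [12]. By [12, Prop. 4], the biconjugate gradient algorithm can perform $m$ steps exactly when both are nonsingular for all $k\le m$.

We use the standard description by formal orthogonal polynomials [2]. If $\det M_k^{(0)}\ne0$, there is a unique real monic polynomial $\pi_k$ of degree $k$ with

$$L(\pi_kq)=0\qquad\text{whenever }\deg q<k. \tag{2.1}$$

By Cramer's rule, the coefficients of $(\det M_k^{(0)})\pi_k$ are polynomials of degree at most $2k$ in $v$, and $\pi_k(0)=(-1)^k\det M_k^{(1)}/\det M_k^{(0)}$. If this value is nonzero, then

$$r_k=p_k(A)v,\qquad p_k=\pi_k/\pi_k(0).$$

When $A$ is normal, $L(f)=\sum_\lambda\omega_\lambda f(\lambda)$, where $\omega_\lambda=\omega_{\bar\lambda}$ is the squared norm of the component of $v$ in the eigenspace of $\lambda$. Heine's formula then reads

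$$(\det M_k^{(0)})\,\pi_k(z)=\sum_{|S|=k}\Delta(S)^2\prod_{\lambda\in S}\omega_\lambda(z-\lambda),\qquad 
\det M_k^{(s)}=\sum_{|S|=k}\Delta(S)^2\prod_{\lambda\in S}\omega_\lambda\lambda^s . \tag{2.2}$$

The sums run over sets $S$ of distinct eigenvalues, and $\Delta(S)$ is the Vandermonde determinant.

**3. Feasibility with equal starting vectors.** Since $\det M_k^{(s)}$ is a polynomial in $v$, it vanishes either identically or only on a null set. The next result decides which.

PROPOSITION 1. *Let $1\le k\le d$ and $s\in\{0,1\}$. Then $\det M_k^{(s)}=0$ for all $v\in\mathbb R^n$ if and only if $k$ is odd, $A$ is normal with no real eigenvalue, and at least one of the following holds:*

(a) *$s=1$ and $A$ is skew-symmetric;*

(b) *$A=cI+tU$ with $c$ real, $t>0$, $U$ orthogonal, and $A^sU^{k-1}$ skew-symmetric;*

(c) *$k=d-1$ and $A^s\mu'(A)^2$ is skew-symmetric.*

The proof uses the following test.

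LEMMA 1. *Let $\mathcal S\subset\mathbb C^n$ be an invariant subspace of dimension $k$ on which $A$ is nonderogatory. Suppose that for each eigenvector $x\in\mathcal S$ there is $y\in\mathcal S$ with $y^Tx\ne0$. Then $\det M_k^{(s)}$ is not identically zero.*

*Proof of lemma.* It suffices to find a complex $v$ at which the polynomial is nonzero. The space $\mathcal S$ contains finitely many eigendirections, so a generic $v\in\mathcal S$ is cyclic for $\mathcal S$ and has $v^Tx\neq0$ for every eigenvector $x\in\mathcal S$. If $M_k^{(s)}$ were singular at this $v$, some nonzero $p$ of degree less than $k$ would give a vector $u=A^sp(A)v\ne0$ with $v^TA^iu=0$ for $0\le i<k$. The span of these $A^iu$ is invariant and so contains an eigenvector. This contradicts the choice of $v$. □

*Proof of proposition.* For $k=1$ the determinant is $v^TA^sv$, which vanishes identically exactly in case (a). Conditions (b) and (c) then also say that $A^s$ is skew-symmetric, because $\mu'(A)^2$ is a negative multiple of $I$ in (c). Assume from now on that $k\ge2$.

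*Reduction to normal matrices.* Suppose that the determinant vanishes identically. For each eigenvalue $\lambda$ choose one Jordan chain of maximal length $d_\lambda$, taking real chains for real eigenvalues and conjugate chains for conjugate eigenvalues. Let $\mathcal S$ be spanned by initial segments of these chains, where conjugate chains are either both used or both omitted. The two segments may have different lengths. Since $\bar x^Tx>0$, Lemma 1 applies to $\mathcal S$.

A real eigenvalue can contribute any of $0,1,\dots,d_\lambda$ to $\dim\mathcal S$, and a conjugate pair any of $0,2,3,\dots,2d_\lambda$. Thus every even dimension up to $d$ is attained. Every dimension from 2 to $d$ is attained if there is a real eigenvalue or if some $d_\lambda\ge2$. It follows that $k=2h+1$ with $h\ge1$, that $A$ is diagonalizable with no real eigenvalue, and that $d=2l$ with $h\le l-1$.

If $A$ is not normal, there are eigenvectors $x,y$ for distinct eigenvalues $\lambda,\nu$ with $\bar y^Tx\ne0$. If $\nu=\bar\lambda$, one of $x,\bar y,x+\bar y$ is an eigenvector $u$ with $u^Tu\ne0$. We then span $\mathcal S$ by $u$ and by conjugate eigenvectors from $h$ other pairs of eigenvalues. If $\nu\ne\bar\lambda$, we span $\mathcal S$ by $x,y,\bar y$ and by conjugate eigenvectors from $h-1$ other pairs. Either choice contradicts Lemma 1. Hence $A$ is normal.

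*The normal case.* Let $\lambda_1,\dots,\lambda_l$ be the eigenvalues in the upper half-plane, and put $q_i(z)=(z-\lambda_i)(z-\bar\lambda_i)$. The weights $\omega_j=\omega_{\lambda_j}$ can take arbitrary nonnegative values. For an index set $I$ with $|I|=h$ and $j\notin I$, the coefficient of $\omega_j\prod_{i\in I}\omega_i^2$ in the second formula of (2.2) vanishes if and only if

$$\operatorname{Re}\Big[\lambda_j^s\prod_{i\in I}q_i(\lambda_j)^2\Big]=0. \tag{3.1}$$

If $h=l-1$, there are no other monomials. Since $\mu'(\lambda_j)=(\lambda_j-\bar\lambda_j)\prod_{i\ne j}q_i(\lambda_j)$, condition (c) is then necessary and sufficient.

Let $1\le h\le l-2$. Exchanging one element of $I$ in (3.1) shows that $\big(q_i(\lambda_j)/q_{i'}(\lambda_j)\big)^2$ is real for all distinct $i,i',j$. The map $w(z)=(z-\lambda_j)/(z-\bar\lambda_j)$ takes the upper half-plane to the unit disk and $\lambda_j$ to 0, and

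$$q_i(\lambda_j)=|\lambda_i-\bar\lambda_j|^2\,w(\lambda_i).$$

So the argument of $q_i(\lambda_j)/q_{i'}(\lambda_j)$ is, up to sign, the angle at $\lambda_j$ of the hyperbolic triangle with vertices $\lambda_i,\lambda_{i'},\lambda_j$. All three angles are therefore multiples of $\pi/2$. A nondegenerate hyperbolic triangle has positive angles with sum less than $\pi$, so every such triangle is degenerate. Hence the $\lambda_j$ lie on one geodesic, which is a vertical line or a circle with real center.

On a vertical line every $q_i(\lambda_j)$ is real. Then (3.1) says that $\operatorname{Re}\lambda_j^s=0$, which is (a). On a circle, write $\lambda_j=c+tu_j$ with $|u_j|=1$. Then $q_i(\lambda_j)=2t^2u_j\operatorname{Re}(u_j-u_i)$, and (3.1) says that $\operatorname{Re}(\lambda_j^su_j^{2h})=0$, which is (b).

*Sufficiency of* (a) *and* (b). In case (a), changing the signs of alternate rows of $M_k^{(1)}$ gives the matrix $[(A^iv)^TA(A^jv)]$. In case (b), $M_k^{(s)}$ is congruent to $[v^TA^sU^{i+j}v]$, and reversing the order of the rows gives $[(U^iv)^TA^sU^{k-1}(U^jv)]$. Both are skew-symmetric of odd order, hence singular. □

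We call $A$ *exceptional* if the conditions of Proposition 1 hold for some $k\le d$ and some $s$. Joubert's example, a normal matrix with eigenvalues $1\pm i$ and $3\pm i$, is the case $s=0$, $k=3$ of both (b) and (c). What is new is the complete list. We make no claim of novelty for the simple cases of even $k$ or a real eigenvalue.

COROLLARY 1. *If $A$ is not exceptional, in particular if it is not normal, then for almost every real $r_0$ the biconjugate gradient algorithm performs $d$ steps and $r_d=0$.*

*Proof.* Almost everywhere, all $2d$ determinants are nonzero, and then $\pi_d=\mu$ by uniqueness in (2.1). □

**4. Convergence properties.**

**4.1. The main estimate.** In this section $A=X\Lambda X^{-1}$ is diagonalizable. Put

$$\chi=\|X\|\|X^{-1}\|,\qquad \kappa=\frac{\max|\lambda|}{\min|\lambda|},\qquad \eta=\min_{\lambda\notin\mathbb R}\frac{|\operatorname{Im}\lambda|}{|\lambda|},$$

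where $\lambda$ runs over the eigenvalues, and $\eta=1$ if all of them are real. The initial residual is random, subject to the following hypothesis.

(R) *There are $\sigma>0$ and $\beta\ge1$ such that $\mathbb E\|r_0\|\le\beta\sigma$, and each coordinate of $r_0$, conditionally on the others, has a density bounded by $1/\sigma$.*

Let $g$ be a standard Gaussian vector. Then $r_0=\hat r+\sigma g$ satisfies (R) with $\beta=\sqrt n+\|\hat r\|/\sigma$. If instead $b$ is fixed and $x_0=\hat x+tg$, the conditional variances of $r_0$ are at least $t^2/\|A^{-1}\|^2$. So (R) holds with $\beta=\|A\|\|A^{-1}\|(\sqrt n+\|A^{-1}b-\hat x\|/t)$.

For $0<\delta<1$ set

$$B=\frac{16\,n\beta\chi\kappa}{\eta\delta}. \tag{4.1}$$

PROPOSITION 2. *There is an absolute constant $C$ with the following property. Let $A$ be real, nonsingular, diagonalizable and not exceptional, and let $r_0$ satisfy* (R). *With probability at least $1-\delta$, the biconjugate gradient algorithm with equal starting vectors performs $d$ steps and*

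$$\min(\|r_m\|,\|r_{m+1}\|)\le\Gamma\,\varepsilon'_m\qquad\text{for all }1\le m<d, \tag{4.2}$$

*where*

$$\Gamma=B^{\,C(\log(\kappa/\eta)+\log\log B)}. \tag{4.3}$$

*If $A$ is normal, one can take $\Gamma=B^C$. If the spectrum of $A$ is real, then with the same probability $\|r_m\|\le B^{C\log\log B}\varepsilon'_m$ at every step.*

No assumption is made on the field of values, and apart from $\eta$ none is made on the gaps between eigenvalues. Saad observed that the peaks of the Lanczos residual curve are short-lived [12, § 6.1]. By (4.2), a residual that exceeds $\Gamma\varepsilon'_m$ is back below that level one step later.

The plan of the proof is as follows. The gradient of $L(\pi_k^2)$ with respect to $v$ is $(F+F^T)v$, where $F=\pi_k(A)^2$. A rational function is rarely much smaller than its gradient, so it suffices to bound $(F+F^T)v$ from below. This is the main difficulty, because $F$ depends on $v$, and it is dealt with in § 4.3. Only the real parts of the eigenvalues of $F$ can be recovered in this way, and that is why two steps are needed in § 4.4.

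**4.2. Two probabilistic lemmas.** Scaling $A$ and $r_0$ does not affect (4.2), so we assume that $\max|\lambda|=1$ and $\sigma=1$. By averaging, the conditional density of $v_j$ given $v_1,\dots,v_{j-1}$ is also at most 1. Hence $v$ has a density, and null sets can be ignored.

The letter $C$ denotes absolute constants, and $Y\lesssim Z$ means $Y\le B^CZ$. For a function $f$ on the spectrum let $\|f\|_\infty=\max|f(\lambda)|$, so that $\|f(A)\|\le\chi\|f\|_\infty$.

The first lemma is the elementary estimate for a logarithmic derivative. Its use for polynomials in Gaussian variables is known as strong anticoncentration; see Kane [11].

LEMMA 2. *Let $\psi$ be a quotient of two complex polynomials in $v$ of degree at most $K$. For $T>0$,*

$$\Pr\big(\|\nabla\psi\|>T|\psi|\big)\le 8n^{3/2}K^2/T .$$

*Proof.* We may assume that $\psi\not\equiv0$. Fix all coordinates but $v_j$. Almost surely $\partial_j\psi/\psi$ is then a sum of at most $2K$ terms $\pm1/(v_j-\zeta)$. Its modulus can exceed $T/\sqrt n$ only if $v_j$ is within $2K\sqrt n/T$ of some $\zeta$. This has probability at most $8K^2\sqrt n/T$. Sum over $j$. □

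We fix $T=B^{C_0}$ and call $\psi$ *tame* at $v$ if it is defined there and $\|\nabla\psi\|\le T|\psi|$. A vector-valued function is tame if each component is. Lemma 2 will be applied to lists of functions that are fixed before $v$ is drawn. Their lengths and degrees are bounded by absolute powers of $B$ that do not involve $C_0$. We choose the absolute constant $C_0$ so large that each list is entirely tame with probability at least $1-1/B$.

LEMMA 3. *With probability at least $1-\delta/8$,*

$$\|v\|\le B,\qquad \|f(A)v\|\ge B^{-2}\|f\|_\infty\quad\text{for all } f. \tag{4.4}$$

*Proof.* The first inequality fails with probability at most $\beta/B\le\delta/16$. For each eigenvalue $\lambda$ choose a unit left eigenvector $y$, so that $\|f(A)v\|\ge|f(\lambda)||y^Hv|$. Some coordinate of $y$ has modulus at least $n^{-1/2}$, and hence $\Pr(|y^Hv|<B^{-2})\le2\sqrt n\,B^{-2}$. The sum of these probabilities over $\lambda$ is less than $\delta/16$. □

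**4.3. The symmetric part of a matrix function.** Let $\mathcal A$ be the real algebra of functions on the spectrum that satisfy $f(\bar\lambda)=\overline{f(\lambda)}$. For $f\in\mathcal A$ the matrix $f(A)$ is real. Define

$$J_\pm f=\big(f(A)\pm f(A)^T\big)v .$$

We consider elements of $\mathcal A$ whose values are rational functions of $v$. Given such an element $a$, let

$$D=\sum_j\big(a(A)v\big)_j\,\partial_j$$

be the derivative along the real vector field $a(A)v$. The next lemma shows how smallness of $J_\pm$ passes to products and derivatives.

LEMMA 4. *Let $a,g,h\in\mathcal A$ depend rationally on $v$, let $\|v\|\le B$, and fix one choice of sign.*

(i) *If $g$, $h$ and $\psi=(g(A)v)^TJ_\pm h$ are tame at $v$, then*

$$\|J_-(gh)\|\lesssim\|g\|_\infty\|J_\pm h\|+\|h\|_\infty\|J_\pm g\|. \tag{4.5}$$

(ii) *If $\|a\|_\infty\le1$ at $v$, and $g$ and $J_\pm g$ are tame there, then $\|Dg\|_\infty\lesssim\|g\|_\infty$ and*

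$$\|J_\pm(Dg)+J_\mp(ag)\|\lesssim\|J_\pm g\|+\|g\|_\infty\|J_+a\|. \tag{4.6}$$

*Proof.* (i) Put $G=g(A)$ and $H=h(A)$. These matrices commute, so

$$\psi=v^TG^THv\pm v^TGHv$$

is symmetric in $g$ and $h$. With $G$ and $H$ held fixed, its gradient is

$$(G^TH+H^TG)v\pm\big(GH+(GH)^T\big)v=G^TJ_\pm h+H^TJ_\pm g\pm J_-(gh).$$

Here we substituted $Hv=J_\pm h\mp H^Tv$ and $Gv=J_\pm g\mp G^Tv$ in the first two terms. The dependence of $g$ and $h$ on $v$ adds to $\partial_j\psi$ the quantity

$$\big((\partial_jg)(A)v\big)^TJ_\pm h+\big((\partial_jh)(A)v\big)^TJ_\pm g .$$

By tameness this quantity is $\lesssim$ the right side of (4.5), and so is $\|\nabla\psi\|\le T|\psi|$. Solving for $J_-(gh)$ gives (4.5).

(ii) Since $\|a(A)v\|\le\chi B$, tameness gives $\|Dg\|_\infty\lesssim\|g\|_\infty$ and $\|D(J_\pm g)\|\lesssim\|J_\pm g\|$. Moreover $Dv=a(A)v=J_+a-a(A)^Tv$, so

$$D(J_\pm g)=J_\pm(Dg)+(G\pm G^T)a(A)v=J_\pm(Dg)+J_\mp(ag)\pm G^TJ_+a .$$

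This proves (4.6). □

The exponential of a skew-symmetric matrix preserves lengths. We use Lemma 4 to carry a version of this fact over to a matrix that is nearly skew-symmetric only on the vector $v$. The exponential is approximated by scaling and squaring, a familiar device for matrix functions [9].

LEMMA 5. *Let $1/B\le\gamma\le1$, and let $f\in\mathcal A$ have values that are polynomials in $v$ of degree at most $4n$. Outside an event of probability at most $1/B$, the conditions* (4.4) *and $\|\operatorname{Re}f\|_\infty\ge\gamma\|f\|_\infty$ imply*

$$\|J_+f\|\ge B^{-C(\log(1/\gamma)+\log\log B)}\|f\|_\infty . \tag{4.7}$$

*If $A$ is normal, they imply $\|J_+f\|\ge B^{-3}\|f\|_\infty$.*

*Proof.* If $A$ is normal, then $J_+f=2(\operatorname{Re}f)(A)v$, and (4.4) gives the assertion. For general $A$ we proceed in four steps.

*Step 1. Construction.* Let $N=2^\ell$ be the least power of two with $N\ge(8\gamma^{-1}\log B)^2$, and let $t=\gamma/\sqrt N$. Then

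$$8\log B\le Nt\le12\log B,\qquad N\lesssim1,\qquad \ell\le C\big(\log(1/\gamma)+\log\log B\big).$$

For each eigenvalue $\lambda_0$ such that the real polynomial $\operatorname{Re}f(\lambda_0)$ is not identically zero, define

$$a=\frac{t\,f}{\operatorname{Re}f(\lambda_0)},\qquad c_0=s_0=1,\qquad c_{j+1}=c_j^2+a^2s_j^2,\qquad s_{j+1}=2c_js_j\quad(0\le j<\ell).$$

By induction,

$$(1\pm a)^{2^j}=c_j\pm as_j. \tag{4.8}$$

In Step 3, Lemma 4 is applied $O(\ell)$ times, with $g$ and $h$ taken from $a,a^2,c_j,s_j,s_j^2$ and their images under $D$. The functions that must be tame have a power of $\operatorname{Re}f(\lambda_0)$ as denominator and have degree $O(nN)$. Counting all components and all $\lambda_0$, there are $O(n^2\ell)$ of them. We discard the event, of probability at most $1/B$, that one of them is not tame.

*Step 2. Sizes.* Fix a remaining $v$ that satisfies the hypotheses, with $f\ne0$. Choose $\lambda_0$ to maximize $|\operatorname{Re}f(\lambda_0)|$ at this $v$. At this point

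$$\operatorname{Re}a(\lambda_0)=\|\operatorname{Re}a\|_\infty=t,\qquad\|a\|_\infty\le t/\gamma=N^{-1/2}.$$

For $-1\le\theta\le1$ we have $|1+\theta a|^2\le1+2t+1/N$. Therefore $\|1+\theta a\|_\infty^i\le e^{Nt+1/2}\le2B^{12}$ for $0\le i\le N$. By (4.8),

$$c_j=\tfrac12\big[(1+a)^{2^j}+(1-a)^{2^j}\big],\qquad s_j=2^{j-1}\int_{-1}^1(1+\theta a)^{2^j-1}\,d\theta .$$

So $\|c_j\|_\infty\lesssim1$ and $\|s_j\|_\infty\lesssim1$, uniformly for $j\le\ell$.

*Step 3. Propagation.* Put $\alpha=\|J_+a\|$ and

$$\nu(g)=\|J_-g\|+\|J_-(Dg)\| .$$

We first use Lemma 4 three times with the upper sign. Inequality (4.5) with $g=h=a$ gives $\|J_-(a^2)\|\lesssim\alpha$. Then (4.6) with $g=a$ gives $\|J_+(Da)\|\lesssim\alpha$. Then (4.5) with $g=a$ and $h=Da$ gives $\|J_-(aDa)\|\lesssim\alpha$. Thus $\nu(a^2)\lesssim\alpha$.

Next use the lower sign. Since $D(gh)=gDh+hDg$, applying (4.5) to the pairs $(g,h)$, $(g,Dh)$ and $(h,Dg)$ gives

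$$\nu(gh)\lesssim\nu(g)+\nu(h)$$

for each product in the recurrence for $c_j$ and $s_j$. The implied constant does not depend on $j$, by Step 2. Also $\nu$ is subadditive and $\nu(1)=0$. Hence $\alpha+\nu(c_j)+\nu(s_j)$ starts at $\alpha$ and grows by at most a factor $B^C$ at each step, so that

$$\nu(c_\ell)+\nu(s_\ell)\le B^{C\ell}\alpha .$$

Finally, (4.6) with the lower sign and $g=s_\ell$ gives $\|J_+(as_\ell)\|\lesssim\nu(s_\ell)+\alpha$. The vector $y=J_-c_\ell+J_+(as_\ell)$ therefore satisfies

$$\|y\|\le B^{C\ell}\alpha. \tag{4.9}$$

*Step 4. A lower bound for $y$.* Let $U=(I+a(A))^N$ and $V=(I-a(A))^N$. By (4.8), $y=Uv-V^Tv$. All these quantities are real, so

$$\|Uv\|^2=v^TVUv+y^TUv .$$

Since $\|(1-a^2)^N\|_\infty\le e$, the first term on the right is at most $e\chi B^2\le B^3$. On the other hand $|1+a(\lambda_0)|^N\ge e^{Nt/2}\ge B^4$, so (4.4) gives $\|Uv\|\ge B^2$. Hence

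$$\|y\|\ge\|Uv\|-B^3/\|Uv\|\ge B^2-B\ge1 .$$

By (4.9), $\alpha\ge B^{-C\ell}$. Since $\|J_+f\|=\alpha|\operatorname{Re}f(\lambda_0)|/t\ge\alpha\|f\|_\infty$, we obtain (4.7). □

**4.4. Proof of Proposition 2.** By Corollary 1, almost surely all steps are feasible and $r_d=0$. For $1\le k<d$ put

$$P_k=\|\pi_k\|_\infty>0,\qquad\rho_k=L(\pi_k^2),\qquad R_k=L(\pi_k/z).$$

Both $\partial_j\pi_k$ and $(\partial_jp_k)/z$ are polynomials in $z$ of degree less than $k$. By (2.1) they contribute nothing when $L(\pi_k^2)$ and $L(p_k^2/z)$ are differentiated. Thus

$$\nabla\rho_k=J_+(\pi_k^2),\qquad\nabla L(p_k^2/z)=J_+(p_k^2/z). \tag{4.10}$$

The functions $\rho_k$ and $L(p_k^2/z)$ are rational of degree $O(n)$. We work on the event where they are all tame, where (4.4) holds, and where the implication of Lemma 5 holds with $\gamma=\eta/(2\kappa)$ for all the functions $\pi_k^2$ and $\pi_k^2/z$. That lemma applies after multiplication by $(\det M_k^{(0)})^2$, which does not change its conclusion. The complement of this event has probability at most $1/B+\delta/8+2n/B<\delta$.

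*An alternative at each step.* Choose an eigenvalue $\lambda=|\lambda|e^{i\theta}$ at which $w=\pi_k(\lambda)^2$ has modulus $P_k^2$. If $\lambda$ is real, so is $w$. Otherwise the identity

$$w\sin\theta=i\big(\operatorname{Re}(we^{-i\theta})-e^{i\theta}\operatorname{Re}w\big)$$

and $|\lambda|\le1$ give $|\operatorname{Re}w|+|\operatorname{Re}(w/\lambda)|\ge\eta P_k^2$. Since $P_k^2\le\|\pi_k^2/z\|_\infty\le\kappa P_k^2$, at least one of $f=\pi_k^2$ and $f=\pi_k^2/z$ satisfies $\|\operatorname{Re}f\|_\infty\ge\gamma\|f\|_\infty$. For both, (4.10) and tameness give $\|J_+f\|\le T|L(f)|$. Also $L(\pi_k^2/z)=\pi_k(0)R_k$ by (2.1). Lemma 5 now yields

$$\max\big(|\rho_k|,\ |\pi_k(0)R_k|\big)\ge\tau P_k^2, \tag{4.11}$$

with $\tau=B^{-C(\log(\kappa/\eta)+\log\log B)}$ in general and $\tau=B^{-C}$ for normal $A$.

*Comparison with the least residual.* Fix $m$, and let $q$ attain the minimum that defines $\varepsilon'_m$. For $m\le k<d$, (2.1) gives $R_k=L(\pi_kq/z)$. Therefore

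$$|R_k|\le\|v\|\,\chi\kappa P_k\,\varepsilon'_m\le B^2P_k\varepsilon'_m,\qquad\|r_k\|\le B^2P_k/|\pi_k(0)|. \tag{4.12}$$

Since $r_d=0$, in proving (4.2) we may assume that $m+1<d$.

Suppose first that $|\pi_k(0)R_k|\ge\tau P_k^2$ for $k=m$ or $k=m+1$. For that $k$, (4.12) gives

$$\|r_k\|\le B^4\tau^{-1}\varepsilon'_m . \tag{4.13}$$

Otherwise (4.11) gives $|\rho_k|\ge\tau P_k^2$ for both values of $k$. Since $\rho_{m+1}=L(z\pi_m\pi_{m+1})$, we have $\tau P_{m+1}^2\le B^3P_mP_{m+1}$. Hence

$$|\rho_m|\ge\tau P_m^2\ge\tau^2B^{-3}P_mP_{m+1}. \tag{4.14}$$

Now evaluate $L(\pi_m\pi_{m+1}/z)$ in two ways. Splitting off the constant term of $\pi_m$ gives $\pi_m(0)R_{m+1}$. Splitting off that of $\pi_{m+1}$ gives $\pi_{m+1}(0)R_m+\rho_m$. This is the classical Wronskian identity (cf. [7])

$$\rho_m=\pi_m(0)R_{m+1}-\pi_{m+1}(0)R_m .$$

Together with (4.12) and (4.14) it gives

$$\tau^2B^{-3}\le B^2\varepsilon'_m\left(\frac{|\pi_m(0)|}{P_m}+\frac{|\pi_{m+1}(0)|}{P_{m+1}}\right).$$

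By (4.12) again, $\min(\|r_m\|,\|r_{m+1}\|)\le2B^7\tau^{-2}\varepsilon'_m$. This proves (4.2) in the general and the normal case.

If the spectrum is real, then $\pi_m^2/z$ is real on it, and we use Lemma 5 with $\gamma=1$ instead. We obtain $|\pi_m(0)R_m|\ge\tau P_m^2$ for every $m<d$, with $\tau=B^{-C\log\log B}$. So (4.13) holds with $k=m$. □

**4.5. Consequences.** Let $x^*=A^{-1}b$, and let $\varepsilon_m$ be the distance from $x^*-x_0$ to $K_m$. Part (i) below is the a priori counterpart of [12, Cor. 1].

COROLLARY 2. *Under the hypotheses of Proposition 2, the following hold with probability at least $1-\delta$.*

(i) *For each $1\le m<d$, one of $k=m$ and $k=m+1$ satisfies $\|x^*-x_k\|\le\Gamma\|A\|\|A^{-1}\|\,\varepsilon_m$.*

(ii) *Suppose that $K\ge1$, $0<\theta<1$, and that for every $m$ some polynomial $q$ of degree at most $m$ has $q(0)=1$ and $\|q\|_\infty\le K\theta^m$. Then for $0<\epsilon<1$ the algorithm reaches $\|r_k\|\le\epsilon\|r_0\|$ at some step*

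$$k\le2+\frac{\log(\chi K/\epsilon)+\log\Gamma}{\log(1/\theta)} .$$

*Proof.* Combine (4.2) with $\varepsilon'_m\le\|A\|\varepsilon_m$ and with $\varepsilon'_m\le\chi K\theta^m\|r_0\|$. □

Without the term $\log\Gamma$, part (ii) is the classical step count for GMRES. The added term is $O(\log^2B)$ in general and $O(\log B)$ for normal matrices, and it does not depend on $\epsilon$.

The constant $C$ produced by the proof is large, so the result describes rates and is not a usable stopping criterion. Proposition 2 does not cover defective matrices or rounding errors. We do not know whether $\Gamma$ can be taken polynomial in $B$ for nonnormal $A$.

**5. Examples.** All matrices in this section are normal and not exceptional.

**5.1. Two steps are needed.** Let

$$A=\begin{bmatrix}\xi&1\\-1&\xi\end{bmatrix},\qquad 0<\xi<1 .$$

Then $\|r_1\|=\|r_0\|/\xi$ for every $r_0\neq0$, while $\chi=\kappa=1$ and $\eta\ge2^{-1/2}$. So the minimum in (4.2) cannot be replaced by $\|r_m\|$.

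**5.2. Randomness and dimension.** Let $A$ be the direct sum of $n/4$ cyclic permutation matrices of order 4, so that $\chi=\kappa=\eta=1$. For $r_0=e_1$ we have $L(z)=L(z^2)=0$, and neither $x_1$ nor $x_2$ exists. Thus (4.2) cannot hold for all $r_0$.

If $r_0$ is standard Gaussian, $L(z)$ and $L(z^2)$ have mean zero and variance at most $2n$, while $L(1)/n\to1$ in probability. The cosine of the angle between $r_0$ and $AK_2$ is then $O(n^{-1/2})$ in probability. For $k=1,2$ we have $r_0-r_k\in AK_2$ and $r_0^T(r_0-r_k)=\|r_0\|^2$. Both residual norms are therefore at least of order $\sqrt n\,\|r_0\|$, and $\Gamma$ must grow at least like $\sqrt n$.

**5.3. Eigenvalues close to the real axis.** The dependence on $\eta$ cannot be removed. Let $A$ be the real normal block-diagonal matrix of order 34 whose eigenvalues are

$$2+j\xi\quad(1\le j\le30),\qquad\lambda=1+i\xi^8,\qquad\lambda'=\lambda+(1+i)\xi^{16},\qquad\bar\lambda,\quad\bar\lambda' .$$

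Fix any $r_0$ with no zero coordinate. The weights in (2.2) are positive and independent of $\xi$. We let $\xi\to0^+$ and group the terms of the first sum in (2.2) by the number $j$ of nonreal points in $S$.

The differences between real points contribute a factor of order $\xi^{(m-j)(m-j-1)}$. For $j=2$, the leading terms have one point in each half-plane. They carry the further factor $-4\xi^{16}(1+o(1))$, and so they do not cancel. For $j=3$ the further factor is of order $\xi^{64}$. Because $(1+i)^2$ is imaginary, each such term is purely imaginary up to a relative error $O(\xi^8)$, and adding the conjugate term leaves $O(\xi^{72})$. For $j=4$ the further factor is $O(\xi^{128})$. The groups are thus bounded by powers of $\xi$ with the following exponents, and the exponent for $j=2$ is exact.

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|---|
| $m=29$ | 812 | 756 | 718 | 722 | 728 |
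| $m=30$ | 870 | 812 | 772 | 774 | 778 |

For both values of $m$ the group $j=2$ dominates, so $\pi_m\to(z-1)^2(z-2)^{m-2}$. Let $q$ be the real monic quadratic factor of $\pi_m$ whose zeros tend to 1. The divided difference of $q$ at $\lambda,\lambda'$ has imaginary part $\operatorname{Im}(\lambda+\lambda')\ge2\xi^8$. Hence $\max(|q(\lambda)|,|q(\lambda')|)\ge\xi^{24}$, and both $\|r_{29}\|$ and $\|r_{30}\|$ are at least a constant times $\xi^{24}$.

On the other hand, the residual polynomial with simple zeros at the four nonreal eigenvalues and a zero of order 25 at 2 shows that $\varepsilon'_{29}=O(\xi^{25})$. So $\min(\|r_{29}\|,\|r_{30}\|)/\varepsilon'_{29}\to\infty$ for almost every $r_0$, although $n$, $\chi$ and $\kappa$ stay bounded.
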